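\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}

\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\tr}{trace}
\newcommand{\Cnn}{\mathbb{C}^{n\times n}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\F}{\mathcal{F}_n}
\newcommand{\DD}{\mathcal{D}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\J}{\mathcal{J}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\begin{document}

\title{Generically finitely many locally closest normal matrices:\\
A short proof using $\Delta H$-matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Finding a normal matrix nearest to $A\in\Cnn$ amounts to minimizing the squared norm of the off-diagonal part of $Q^*AQ$ over the flag manifold $U(n)/U(1)^n$. Noferini and Zhukov proved that, for almost every $A$, there are finitely many local minimizers, and that at each of them the diagonal entries of $Q^*AQ$ are distinct and the Hessian is positive definite. We give a simpler proof, in which all three conclusions follow from the local invertibility of one explicit map between manifolds of equal dimension. It needs no formula for the Hessian and no analysis of multiplicity patterns.
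\end{abstract}

\section{Introduction}

A matrix $N\in\Cnn$ is \emph{normal} when $N=QDQ^*$ for some unitary $Q$ and some diagonal $D$. The best approximation of a given $A\in\Cnn$ by normal matrices, in the Frobenius norm, was studied by Causey \cite{Causey}, Gabriel \cite{Gabriel79,Gabriel} and Ruhe \cite{Ruhe}; see the surveys \cite{Higham,NP}. These authors reduced the problem to making the diagonal of $Q^*AQ$ as large as possible. They also found that, for an optimal $Q$, the matrix $Q^*AQ$ has a special form, which Gabriel and Ruhe call a $\Delta H$-matrix.

Riemannian algorithms for this problem were recently developed by Bierly \cite{Bierly} and by Noferini and Zhukov \cite{NZ}. The main theoretical result of the latter paper \cite[Theorem 3.4]{NZ} says that, for almost every $A$, the local minimizers on the flag manifold are finitely many and nondegenerate, and yield normal matrices with distinct eigenvalues. Its proof, which is the only one known to us, starts from an explicit expression for the Riemannian Hessian. Repeated diagonal entries are excluded by a dimension count for each pattern of multiplicities, at the cost of a first null set. The stationary pairs $(Q,A)$ with distinct diagonal entries are then shown to form a manifold, by a surjectivity computation and the Regular Value Theorem. Sard's Theorem, applied to a projection with $n$-dimensional fibers, gives a second null set and nondegeneracy. Finiteness comes last, by applying both previous steps to a limit of minimizers.

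The present note proves the same theorem by running the problem backwards. Rather than solving for $Q$ given $A$, we build $A$ from $Q$ and a $\Delta H$-matrix. This uses exactly $2n^2$ real parameters, so for almost every $A$ the construction is locally invertible at every preimage of $A$. Finiteness follows because the relevant preimages are isolated and bounded. The diagonal entries are distinct because a repeated entry would leave a parameter free. Nondegeneracy follows by differentiating one scalar identity.

The model for this argument is the classical proof, by the endpoint map of the normal bundle, that almost every squared distance function on a submanifold of $\R^m$ is a Morse function \cite[\S 6]{Milnor}. That result does not cover the singular points of the set of normal matrices. Our observation is that $\Delta H$-matrices extend the endpoint map smoothly over those points, and that the extension still reaches every local minimizer. The ideas of using Sard's Theorem for this problem, and of perturbing only the off-diagonal entries of $Q^*AQ$, come from \cite{NZ}; no result of that paper is used in our proofs.

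Section \ref{sec:deltaH} proves the two classical facts on $\Delta H$-matrices that we need. Section \ref{sec:main} contains the proof of the theorem and of its consequence for the original nearness problem. It ends with an optional algebraic substitute for Sard's Theorem. Section \ref{sec:conclusions} draws some conclusions.

\section{Local minimizers as $\Delta H$-matrices}\label{sec:deltaH}

We regard $\Cnn$ as a real vector space with inner product $\langle X,Y\rangle=\Re\tr(Y^*X)$. We write $[X,Y]=XY-YX$, and $\diag(X)$ for the diagonal part of $X$. The objective function is
\begin{equation}\label{eq:f}
f_A(Q):=\|Q^*AQ-\diag(Q^*AQ)\|_F^2=\|A\|_F^2-\|\diag(Q^*AQ)\|_F^2 ,\qquad Q\in U(n).
\end{equation}
It is unchanged when $Q$ is multiplied on the right by a diagonal unitary matrix. Hence it is a smooth function of the class $[Q]$ in the \emph{flag manifold} $\F:=U(n)/U(1)^n$, which is compact and has dimension $n^2-n$.

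Let $\DD$ be the space of complex diagonal matrices, and let $\HH$ be the space of Hermitian matrices with zero diagonal. Once a representative $Q$ is fixed, every tangent vector to $\F$ at $[Q]$ is the velocity at $s=0$ of the curve $[Qe^{isH}]$ for exactly one $H\in\HH$. We denote this vector by $\xi(Q,H)$.

A \emph{$\Delta H$-matrix} is a matrix $D+[D,H]$ with $D\in\DD$ and $H\in\HH$. Its diagonal part is $D$, because
\begin{equation}\label{eq:entries}
[D,H]_{jk}=(D_{jj}-D_{kk})H_{jk}.
\end{equation}
The two lemmas below are in substance optimality conditions from \cite{Causey,Gabriel79,Ruhe}, and we claim no novelty for them. Lemma \ref{lem:first} shows that $\Delta H$-matrices give stationary points.

\begin{lemma}\label{lem:first}
Let $A\in\Cnn$, $Q\in U(n)$, $B=Q^*AQ$ and $D=\diag(B)$. For every $K\in\HH$,
\begin{equation}\label{eq:g}
g_K(Q,A):=\frac{d}{ds}f_A(Qe^{isK})\Big|_{s=0}=2\,\langle B,\,i[D,K]\rangle .
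\end{equation}
If $B$ is a $\Delta H$-matrix, then $g_K(Q,A)=0$.
\end{lemma}

\begin{proof}
The isometries $X\mapsto e^{-isK}Xe^{isK}$ have derivative $X\mapsto i[X,K]$ at $s=0$, so the latter operator is skew-adjoint. Thus \eqref{eq:f} gives $g_K(Q,A)=-2\langle i[B,K],D\rangle=2\langle B,i[D,K]\rangle$. If $B=D+[D,H]$, then by \eqref{eq:entries} this equals
\[
2\sum_{j\ne k}|D_{jj}-D_{kk}|^2\,\Im\bigl(H_{jk}\overline{K_{jk}}\bigr),
\]
and the terms $(j,k)$ and $(k,j)$ cancel.
\end{proof}

Lemma \ref{lem:rotation} shows that every local minimizer arises in this way, with a bounded $H$, whether or not some diagonal entries coincide.

\begin{lemma}\label{lem:rotation}
If $[Q]$ is a local minimizer of $f_A$, then $Q^*AQ=D+[D,H]$, where $D=\diag(Q^*AQ)$ and $H\in\HH$ has all entries of modulus at most $1$.
\end{lemma}

\begin{proof}
Let $B=Q^*AQ$. Fix $j<k$ and $z\in\{1,i\}$, and set $\delta=B_{jj}-B_{kk}$ and $w=zB_{jk}+\bar zB_{kj}$. Replace the columns $q_j,q_k$ of $Q$ by
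\[
q_j\cos t+zq_k\sin t,\qquad q_k\cos t-\bar zq_j\sin t .
\]
On the diagonal of $B$, only the $j$th and $k$th entries change. Their sum is constant, and their difference becomes $\delta\cos2t+w\sin2t$. By \eqref{eq:f} and the parallelogram law, $t=0$ is therefore a local maximizer of
\[
|\delta\cos 2t+w\sin 2t|^2=|\delta|^2+4t\,\Re(\bar\delta w)+4t^2\bigl(|w|^2-|\delta|^2\bigr)+O(t^3).
\]
Hence $\Re(\bar\delta w)=0$ and $|w|\le|\delta|$. It follows that $w=ir\delta$ for some $r\in[-1,1]$, also when $\delta=0$. The two choices of $z$ give
\[
B_{jk}+B_{kj}=ia\delta,\qquad B_{jk}-B_{kj}=b\delta,\qquad a,b\in[-1,1].
\]
With $H_{jk}=\overline{H_{kj}}:=(b+ia)/2$ we obtain $B_{jk}=\delta H_{jk}$ and $B_{kj}=-\delta H_{kj}$, as required by \eqref{eq:entries}.
\end{proof}

\section{The local minimizers of $f_A$ for generic $A$}\label{sec:main}

Let $T\F$ be the tangent bundle of the flag manifold, and define
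\begin{equation}\label{eq:Phi}
\Phi:T\F\times\DD\longrightarrow\Cnn,\qquad \Phi\bigl(\xi(Q,H),D\bigr):=Q\bigl(D+[D,H]\bigr)Q^* .
\end{equation}
A change of representative replaces $(Q,H)$ by $(QU,U^*HU)$ with $U$ diagonal and unitary, and this does not alter the right hand side. So $\Phi$ is well defined, and it is smooth because representatives can locally be chosen smoothly. Its domain has dimension $2(n^2-n)+2n=2n^2=\dim_\R\Cnn$.

Besides the Inverse Function Theorem, we use only the equidimensional case of Sard's Theorem \cite[Theorem 6.10]{Lee}: for a smooth map from an $m$-dimensional manifold to $\R^m$, the critical values, i.e., the images of the points where the differential is singular, form a set of Lebesgue measure zero.

\begin{theorem}[{Noferini and Zhukov \cite[Theorem 3.4]{NZ}}]\label{thm:main}
There is a set $\J\subset\Cnn$ of Lebesgue measure zero such that the following hold for every $A\notin\J$.
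\begin{enumerate}
\item The function $f_A$ has finitely many local minimizers on $\F$.
\item At each local minimizer $[Q]$, the diagonal entries of $Q^*AQ$ are pairwise distinct.
\item At each local minimizer, the Riemannian Hessian of $f_A$ on $\F$ is positive definite.
\end{enumerate}
\end{theorem}

\begin{proof}
Let $\J$ be the set of critical values of $\Phi$, which has measure zero, and let $A\notin\J$. Then $\Phi$ is a local diffeomorphism at each point of the closed set $\Phi^{-1}(A)$, so this set is discrete. By Lemma \ref{lem:rotation}, above every local minimizer $[Q]$ there is a point $p=(\xi(Q,H),D)\in\Phi^{-1}(A)$ with $D=\diag(Q^*AQ)$ and $\max_{j,k}|H_{jk}|\le1$.

\begin{enumerate}
\item All these points $p$ lie in the compact subset of $T\F\times\DD$ given by $\max_{j,k}|H_{jk}|\le 1$ and $\|D\|_F\le\|A\|_F$. A closed discrete set meets a compact set in finitely many points.

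\item If $D_{jj}=D_{kk}$ with $j\neq k$, then by \eqref{eq:entries} we can vary $H_{jk}=\overline{H_{kj}}$ without changing the value of $\Phi$. This is impossible, because $p$ is isolated in $\Phi^{-1}(A)$.

\item The Hessian at a local minimizer is positive semidefinite, so it suffices to show that if $\xi(Q,K)$ is in its kernel, then $K=0$. Put $B=Q^*AQ$, $V=i[D,K]$ and $A_t=A+tQVQ^*$. Applying the local inverse of $\Phi$ at $p$ to $A_t$ gives, for small $t$, a smooth curve $Q_t\in U(n)$ such that $Q_0=Q$ and $Q_t^*A_tQ_t$ is a $\Delta H$-matrix. By Lemma \ref{lem:first}, $g_K(Q_t,A_t)=0$ for all small $t$, and so
\[
0=\frac{d}{dt}g_K(Q_t,A)\Big|_{t=0}+\frac{d}{dt}g_K(Q,A_t)\Big|_{t=0}.
\]
The first term is $\partial_t\partial_s f_A(Q_te^{isK})$ at $s=t=0$. Since $[Q]$ is stationary, this is the Hessian form evaluated on $\xi(Q,K)$ and the velocity of $[Q_t]$, so it vanishes. For the second term, $Q^*A_tQ=B+tV$ has diagonal part $D$, so \eqref{eq:g} gives $g_K(Q,A_t)=2\langle B+tV,V\rangle$, with derivative $2\|V\|_F^2$. Hence $[D,K]=0$, and $K=0$ by \eqref{eq:entries} and item 2. \qedhere
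\end{enumerate}
\end{proof}

\begin{remark}
Local minimality was used only through the first and second order necessary conditions. The proof therefore applies to every stationary point with positive semidefinite Hessian, and so it also gives \cite[Lemma 3.3]{NZ}. It does not apply to all stationary points. For $n\ge3$ and almost every $A$, the function $f_A$ has infinitely many global maximizers \cite[Theorem 3.2]{NZ}. At those points $Q^*AQ$ is a nonscalar matrix with constant diagonal, so it is not a $\Delta H$-matrix.
\end{remark}

For completeness, we deduce the corresponding statement on the original problem \cite[Corollary 3.6]{NZ}, along the same lines as in \cite{NZ}. Write $N(Q):=Q\diag(Q^*AQ)Q^*$, which depends only on $[Q]$.

\begin{corollary}\label{cor:normal}
Let $A\notin\J$. The local minimizers of $\|A-X\|_F^2$ over normal matrices $X$ are the matrices $N(Q)$, where $[Q]$ ranges over the local minimizers of $f_A$. They are finitely many, they have distinct eigenvalues, and each of them comes from exactly $n!$ local minimizers of $f_A$ on $\F$.
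\end{corollary}

\begin{proof}
For $Q\in U(n)$ and $D\in\DD$ we have
\begin{equation}\label{eq:split}
\|A-QDQ^*\|_F^2=f_A(Q)+\|\diag(Q^*AQ)-D\|_F^2 .
\end{equation}
Let $X_0=Q_0D_0Q_0^*$ be any unitary diagonalization of a local minimizer. Varying only $D$ in \eqref{eq:split} shows that $X_0=N(Q_0)$. Since $f_A(Q)=\|A-N(Q)\|_F^2$ and $N$ is continuous, $[Q_0]$ is a local minimizer of $f_A$. By Theorem \ref{thm:main}, there are finitely many such $X_0$, and each has distinct eigenvalues. The classes $[Q_0]$ that diagonalize $X_0$ are then the $n!$ orderings of its eigenspaces, and we have just seen that each of them is a local minimizer with $N(Q_0)=X_0$.

Conversely, let $[Q_0]$ be a local minimizer of $f_A$. The eigenvalues of $N(Q_0)$ are simple, and eigenspaces of simple eigenvalues vary continuously. So every normal $X$ near $N(Q_0)$ equals $QDQ^*$ with $[Q]$ near $[Q_0]$, and \eqref{eq:split} gives $\|A-X\|_F^2\ge f_A(Q)\ge f_A(Q_0)=\|A-N(Q_0)\|_F^2$.
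\end{proof}

\subsection{An algebraic substitute for Sard's Theorem}

The proof of Theorem \ref{thm:main} is complete as it stands. However, since $\Phi$ is explicit, even the appeal to Sard's Theorem can be replaced by a standard elimination argument, which gives a sharper conclusion on $\J$. (That conclusion also follows from the semialgebraic version of Sard's Theorem \cite[Chapter 9]{BCR}.)

\begin{proposition}\label{prop:algebraic}
Some nonzero real polynomial in the real and imaginary parts of the entries of $A$ vanishes at all critical values of $\Phi$. In particular, the conclusions of Theorem \ref{thm:main} and Corollary \ref{cor:normal} hold on an open dense set of full measure.
\end{proposition}

\begin{proof}
For $Q_0\in U(n)$ and $K\in\HH$, let $Q(K)=Q_0(I+iK)(I-iK)^{-1}$. Near $K=0$, the map $K\mapsto[Q(K)]$ is a diffeomorphism onto a neighborhood of $[Q_0]$. Finitely many such neighborhoods cover $\F$, so it suffices to find a polynomial for each of them and take the product. In these coordinates $\Phi$ becomes
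\[
\Psi(K,H,D)=Q(K)\bigl(D+[D,H]\bigr)Q(K)^* .
\]
The $m=2n^2$ real components of $\Psi$ and its Jacobian determinant $\rho$ are rational functions of $m$ real variables, without real poles. Moreover, $\rho\not\equiv0$. Indeed, the differential at $(0,0,D)$ is $(\dot K,\dot H,\dot D)\mapsto Q_0(\dot D+[D,\dot H-2i\dot K])Q_0^*$, which is injective when $D$ has distinct diagonal entries.

Any $m+1$ rational functions of $m$ variables are algebraically dependent, so $P(\Psi,\rho)\equiv0$ for some nonzero real polynomial $P$. After cancelling a power of $\rho$, we may assume that $P(\cdot,0)$ is not the zero polynomial. At each critical point we have $\rho=0$, and hence $P(\Psi,0)=0$.
\end{proof}

\section{Conclusions}\label{sec:conclusions}

Finiteness, distinctness of the eigenvalues and nondegeneracy of the locally nearest normal matrices all follow from a single condition on the input: that it is a regular value of the map \eqref{eq:Phi}. The only facts about $f_A$ that enter the proof are its first derivative and its behavior under a plane rotation.

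\end{document}
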